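# A Short Proof of Convergence for Federated Learning with Regularized Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under regularized participation, each client of a federated system trains exactly once in every block of $R$ communication rounds. Malinovsky, Horváth, Burlachenko and Richtárik showed that, for smooth and strongly convex losses, the resulting method RR-CLI converges linearly up to an error quadratic in the step size. We give a shorter, self-contained proof with the same hypotheses, step size range and constants. The convergence bound rests on one observation: a certain quadratic is nonnegative, so completing its square leaves a nonnegative constant. The accompanying variance bound, originally obtained through four lemmas and exact formulas for two-level sampling, follows from a one-line inequality about two draws, with one constant improved.

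## 1. Introduction

In *federated learning* (FL), a server and many clients fit a common model while the data stay with the clients. With $M$ clients holding $N$ data points each, the problem is

$$
\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1M\sum_{m=1}^M f_m,\qquad f_m=\frac1N\sum_{j=1}^N f_m^j. \tag{1}
$$

When $M$ is large, only a cohort of $C$ clients works in any one round. If cohorts are drawn independently, their sampling errors have no reason to cancel. Malinovsky et al. (2023) instead divide the clients into $R=M/C$ cohorts and visit each cohort once per *meta-epoch*. The client gradients at the solution then sum to zero over every meta-epoch.

Their main result, Theorem 6.1, bounds the mean squared error after $T$ meta-epochs with step size $\gamma$ by two terms. The first contracts at each of the $NRT$ local steps. The second is proportional to $\gamma^2$ and to a variance constant, which their Lemma B.4 bounds independently of $\gamma$. This note reproves both statements. Their two further theorems, which concern weaker convexity assumptions, are not treated.

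## 2. Contributions

- **Convergence by completing a square.** The original proof expands a squared distance, splits the cross term into three Bregman divergences by the three-point identity, and absorbs a gradient term by co-coercivity. We replace these steps with the nonnegativity of one quadratic (Lemma C.1). A single scalar recursion then replaces three nested ones.
- **A variance bound without variance formulas.** The original Lemmas B.1–B.4 compute the exact variance of two-level sampling, extend it to cohorts, and maximize it over the position in the meta-epoch. We use only that two distinct draws from a list are nonpositively correlated. The coefficient $2N^2$ in the bound becomes $N^2/2$.
- **A bound for every schedule.** The recursion holds for each realization, and expectation is taken once, at the end. Deterministic and adversarial orders are therefore covered, with explicit constants (Appendix D).

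## 3. Related Work

### 3.1 Client participation

RR-CLI is a variant of FedAvg (McMahan et al., 2017). Cho et al. (2023) study cyclic participation under the Polyak–Łojasiewicz condition and uniform bounds on heterogeneity. Li and Lyu (2023) study clients that train one after another, and bound a related two-level partial sum. Their step size shrinks with the length of a pass. These results do not contain the theorem considered here. The simplest earlier proof of it that we know is the original one.

### 3.2 Random reshuffling

Mishchenko et al. (2020) introduced the idea of comparing shuffled iterates with a sequence driven by the gradients at the solution. They also introduced the Bregman form of the variance, and later extended both to proximal and federated methods (Mishchenko et al., 2021). The comparison sequence is part of the statement of the theorem, so we keep it. The inequality in Lemma C.1 is also theirs, and Malinovsky et al. (2023) follow their derivation of it. Only our derivation differs.

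Liu et al. (2026) use a related shadow sequence, together with Bregman divergences from the solution, for centralized last-iterate bounds. Emmanouilidis (2027) surveys the area.

### 3.3 Classical tools

Both of our devices have classical antecedents. Comparing a quadratic model with its value at the vertex underlies the standard gradient-mapping inequality (Nesterov, 2004; Beck and Teboulle, 2009, Lemma 2.3). In effect, Lemma C.1 applies that argument to the Bregman divergence from the solution. Lemma B.1 is the familiar negative correlation of sampling without replacement; Hoeffding (1963) gives a far more general comparison with independent sampling. We prove what we need directly.

## 4. Notation and Assumptions

Write $[n]=\{1,\dots,n\}$. The Bregman divergence of a differentiable function $h$ is

$$
D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .
$$

**Assumption 4.1.** Each loss $h=f_m^j$ is $\mu$-strongly convex with $\mu>0$, that is, $D_h(y,x)\ge\frac\mu2\|y-x\|^2$ for all $x,y$.

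**Assumption 4.2.** Each loss $h=f_m^j$ is $L$-smooth, that is, $\nabla h$ is $L$-Lipschitz.

Since $D_h(y,x)=\int_0^1\langle\nabla h(x+s(y-x))-\nabla h(x),\,y-x\rangle\,ds$, the assumptions give

$$
\frac\mu2\|y-x\|^2\le D_h(y,x)\le\frac L2\|y-x\|^2. \tag{2}
$$

We use nothing else about the losses. Let $x_\star$ be the minimizer of $f$, so that $\nabla f(x_\star)=0$.

**Definition 4.3 (Schedules and double shuffling).** Let $M=CR$. For each meta-epoch $t$, a *schedule* specifies

- an ordered partition $S_t^0,\dots,S_t^{R-1}$ of $[M]$ into cohorts of size $C$;
- a permutation $(\pi_{m,t}^0,\dots,\pi_{m,t}^{N-1})$ of $[N]$ for each client $m$.

A random schedule is a *double shuffling* if, for each fixed $t$, the ordered partition is uniform, and the permutations are uniform and independent of the partition.

Different meta-epochs may depend on one another in any way. The definition thus includes shuffling once and reshuffling, for clients and for data.

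## 5. Description of Algorithm

RR-CLI has a client step size $\gamma$, a server step size $\eta$ and a global step size $\theta$. Meta-epoch $t$ starts from $x_t^0=x_t$. In round $r$, each client $m\in S_t^r$ makes one pass over its data:

$$
x_{m,t}^{r,0}=x_t^r,\qquad x_{m,t}^{r,j+1}=x_{m,t}^{r,j}-\gamma\nabla h_{m,t}^j\big(x_{m,t}^{r,j}\big)\quad(0\le j<N), \tag{3}
$$

where $h_{m,t}^j=f_m^{\pi_{m,t}^j}$. The server and global updates are

$$
x_t^{r+1}=x_t^r-\frac{\eta}{C}\sum_{m\in S_t^r}\frac{x_t^r-x_{m,t}^{r,N}}{\gamma N},
\qquad
x_{t+1}=x_t-\theta\,\frac{x_t-x_t^R}{\eta R}.
$$

The main theorem concerns $\eta=\gamma N$ and $\theta=\eta R$, for which these updates reduce to

$$
x_t^{r+1}=\frac1C\sum_{m\in S_t^r}x_{m,t}^{r,N},\qquad x_{t+1}=x_t^R. \tag{4}
$$

## 6. Convergence Guarantees

Put $g_m=\nabla f_m(x_\star)$ and $g_m^j=\nabla f_m^j(x_\star)$, and let

$$
\tilde\sigma_\star^2=\frac1M\sum_{m=1}^M\|g_m\|^2,\qquad
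\sigma_\star^2=\frac1{MN}\sum_{m=1}^M\sum_{j=1}^N\|g_m^j\|^2 .
$$

The *star sequence* of meta-epoch $t$ starts at $y_t^0=x_\star$ and follows the same schedule, with all gradients frozen at $x_\star$:

$$
y_{m,t}^{r,0}=y_t^r,\qquad
y_{m,t}^{r,j+1}=y_{m,t}^{r,j}-\gamma\nabla h_{m,t}^j(x_\star),\qquad
y_t^{r+1}=\frac1C\sum_{m\in S_t^r}y_{m,t}^{r,N}. \tag{5}
$$

Each loss is used once per meta-epoch, so the sequence returns to its start:

$$
y_t^R=x_\star-\gamma NR\,\nabla f(x_\star)=x_\star. \tag{6}
$$

Number the local steps consecutively by $k=(tR+r)N+j$, so that $0\le k<K:=NRT$. Define

$$
d_k=\frac1C\sum_{m\in S_t^r}D_{h_{m,t}^j}\big(y_{m,t}^{r,j},x_\star\big),
\qquad
\sigma_{\rm DS}^2=\frac1{\gamma^2}\max_k\mathbb E[d_k].
$$

**Theorem 6.1.** *Let Assumptions 4.1 and 4.2 hold, and let $0<\gamma\le1/L$, $\eta=\gamma N$ and $\theta=\eta R$. For every schedule,*

$$
\|x_T-x_\star\|^2\le(1-\gamma\mu)^K\|x_0-x_\star\|^2+2\gamma\sum_{k=0}^{K-1}(1-\gamma\mu)^{K-1-k}d_k. \tag{7}
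$$

*Hence, for every random schedule, and in particular under double shuffling,*

$$
\mathbb E\|x_T-x_\star\|^2\le(1-\gamma\mu)^{NRT}\|x_0-x_\star\|^2+\frac{2\gamma^2}{\mu}\sigma_{\rm DS}^2. \tag{8}
$$

The proof is in Appendix C. Inequality (8) is the main theorem of Malinovsky et al. (2023). Their constant, written $\max_{r,m}\sigma^2_{m,\rm DS}$ with the maximum over $j$ left implicit, takes a maximum over the members of the cohort where ours takes a mean. Their variance lemmas treat $m$ as a position in the cohort, and then the two constants agree under double shuffling, by symmetry. If $m$ is read instead as a fixed client conditioned on being in the cohort, their constant is at least ours. In both cases (8) implies their statement.

The next lemma, proved in Appendix B, shows that the last term of (8) is of order $\gamma^2$.

**Lemma 6.2.** *Under Assumptions 4.1 and 4.2 and double shuffling,*

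$$
\sigma_{\rm DS}^2\le L\left(\frac{MN^2}{2C^2}+\frac{N^2}{2}\right)\tilde\sigma_\star^2+\frac{LN}{2}\sigma_\star^2 .
$$

The original bound is the same with $2N^2$ in place of $N^2/2$.

For $K\ge2$, choosing $\gamma=\min\{1/L,\ 2\ln K/(\mu K)\}$ in (8) gives

$$
\mathbb E\|x_T-x_\star\|^2\le\max\{e^{-\mu K/L},K^{-2}\}\,\|x_0-x_\star\|^2+\frac{8\sigma_{\rm DS}^2\ln^2K}{\mu^3K^2}.
$$

Together with Lemma 6.2, this is the $1/T^2$ rate up to logarithmic factors.

## 7. Conclusion and Future Work

The main guarantee for RR-CLI follows from the two-sided bound (2), one completed square and convexity of the squared norm. The law of the schedule matters only for the size of the variance constant, and there only through pairs of draws. We do not know whether an equally short argument exists when only the client objectives $f_m$, or only their average $f$, are strongly convex.

# Appendix

## A. Notation

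| Symbol | Meaning |
|---|---|
| $M,\ N,\ C,\ R$ | clients, data points per client, cohort size, rounds per meta-epoch |
| $t,\ r,\ j$ | indices of the meta-epoch, the round and the local step |
| $k,\ K$ | running index $(tR+r)N+j$ and total number $NRT$ of steps |
| $h_{m,t}^j$ | loss used by client $m$ at local step $j$ of meta-epoch $t$ |
| $x_{m,t}^{r,j},\ y_{m,t}^{r,j}$ | local iterate and corresponding point of the star sequence |
| $g_m,\ g_m^j$ | gradients of $f_m$ and $f_m^j$ at $x_\star$ |

## B. Variance bounds

**Lemma B.1.** *Let $v_1,\dots,v_n$ be vectors with mean $\bar v$, where $n\ge2$. If $(a,b)$ is a uniformly random pair of distinct indices, then $\mathbb E\langle v_a,v_b\rangle\le\|\bar v\|^2$.*

*Proof.* Since $\sum_a\|v_a\|^2\ge n\|\bar v\|^2$,

$$
\sum_{a\ne b}\langle v_a,v_b\rangle=n^2\|\bar v\|^2-\sum_a\|v_a\|^2\le n(n-1)\|\bar v\|^2 .\qquad\blacksquare
$$

*Proof of Lemma 6.2.* Fix $k=(tR+r)N+j$. Choose $m$ uniformly from $S_t^r$, and list the clients of $S_t^0,\dots,S_t^{r-1}$ in uniformly random order as $m_1,\dots,m_{rC}$. Then $(m_1,\dots,m_{rC},m)$ is a uniform sample without replacement from $[M]$, independent of the data permutations. By (5), $y_{m,t}^{r,j}=x_\star-\gamma Z$, where

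$$
Z=\frac NC\sum_{i=1}^{rC}g_{m_i}+\sum_{l=0}^{j-1}g_m^{\pi_{m,t}^l}.
$$

By (2), $\mathbb E[d_k]\le\frac{L\gamma^2}{2}\,\mathbb E\|Z\|^2$. Expanding $\mathbb E\|Z\|^2$ gives three kinds of terms.

- *Squares.* These add up to $rC\,(N/C)^2\,\tilde\sigma_\star^2+j\sigma_\star^2$.
- *Products involving two different clients.* Averaging over the data permutation replaces $g_m^{\pi_{m,t}^l}$ by $g_m$. The list $g_1,\dots,g_M$ has mean zero, so each such term is at most $0$ by Lemma B.1.
- *Products of two different data points of client $m$.* There are $j(j-1)$ of these. Given $m$, each has expectation at most $\|g_m\|^2$ by Lemma B.1, and $\mathbb E\|g_m\|^2=\tilde\sigma_\star^2$.

Since $rC\le M$ and $j\le N$,

$$
\mathbb E\|Z\|^2\le\left(\frac{MN^2}{C^2}+N^2\right)\tilde\sigma_\star^2+N\sigma_\star^2 .
$$

Multiplying by $L/2$ proves the lemma. $\blacksquare$

## C. Proof for strongly convex losses $f_m^j$

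**Lemma C.1.** *Let $h$ satisfy (2) and let $0<\gamma\le1/L$. For $x,y\in\mathbb R^d$, put $x^+=x-\gamma\nabla h(x)$ and $y^+=y-\gamma\nabla h(x_\star)$. Then*

$$
\|x^+-y^+\|^2\le(1-\gamma\mu)\|x-y\|^2+2\gamma D_h(y,x_\star). \tag{9}
$$

*Proof.* Fix $x$ and consider

$$
Q(y)=\|x-y\|^2-2\gamma D_h(y,x)+2\gamma D_h(y,x_\star).
$$

By (2) and $\gamma L\le1$, for every $y$ the value $Q(y)$ lies between $0$ and the right side of (9). The two occurrences of $h(y)$ in $Q$ cancel, so

$$
Q(y)=\|x-y\|^2+2\gamma\langle\nabla h(x)-\nabla h(x_\star),y\rangle+\text{const}=\|x^+-y^+\|^2+c,
$$

with $c$ independent of $y$. Taking the $y$ for which $y^+=x^+$ shows that $c\ge0$. Hence $\|x^+-y^+\|^2\le Q(y)$ for all $y$. $\blacksquare$

*Proof of Theorem 6.1.* For $k=(tR+r)N+j<K$, let

$$
a_k=\frac1C\sum_{m\in S_t^r}\big\|x_{m,t}^{r,j}-y_{m,t}^{r,j}\big\|^2 ,
$$

and let $a_K=\|x_T-x_\star\|^2$. Note that $a_0=\|x_0-x_\star\|^2$. For every $k<K$,

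$$
a_{k+1}\le\frac1C\sum_{m\in S_t^r}\big\|x_{m,t}^{r,j+1}-y_{m,t}^{r,j+1}\big\|^2\le(1-\gamma\mu)a_k+2\gamma d_k. \tag{10}
$$

The second inequality is Lemma C.1, averaged over the cohort. The first is an equality if $j<N-1$. If $j=N-1$, then $a_{k+1}=\|x_t^{r+1}-y_t^{r+1}\|^2$; by (6), this holds also in the last round of a meta-epoch. By (4) and (5), the first inequality then says that the squared norm of a mean is at most the mean of the squared norms.

Since $0\le1-\gamma\mu<1$, iterating (10) gives (7). To obtain (8), take expectations and use $\mathbb E[d_k]\le\gamma^2\sigma_{\rm DS}^2$ and $\sum_{i\ge0}(1-\gamma\mu)^i=1/(\gamma\mu)$. $\blacksquare$

## D. Deterministic client shuffling

Malinovsky et al. (2023, Appendix F) observe that their argument extends to deterministic client orders with a larger variance constant, which they leave unspecified in this setting. Inequality (7) gives an explicit one.

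**Corollary D.1.** *Under the hypotheses of Theorem 6.1, every schedule satisfies*

$$
\|x_T-x_\star\|^2\le(1-\gamma\mu)^{NRT}\|x_0-x_\star\|^2+\frac{2\gamma^2LN^2}{\mu}\left(\frac{R^2}{4}\tilde\sigma_\star^2+R\sigma_\star^2\right).
$$

*Proof.* For $m\in S_t^r$, write $y_{m,t}^{r,j}=x_\star-\gamma Z$ as in Appendix B. Because $\sum_i g_i=0$, every $A\subseteq[M]$ satisfies

$$
\Big\|\sum_{i\in A}g_i\Big\|=\frac12\Big\|\sum_{i\in A}g_i-\sum_{i\notin A}g_i\Big\|\le\frac{M\tilde\sigma_\star}{2}.
$$

So the first part of $Z$ has squared norm at most $N^2R^2\tilde\sigma_\star^2/4$. The second part has squared norm at most $N\sum_{i=1}^N\|g_m^i\|^2$, whose mean over a cohort is at most $N^2R\sigma_\star^2$. By (2) and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$,

$$
d_k\le L\gamma^2N^2\left(\frac{R^2}{4}\tilde\sigma_\star^2+R\sigma_\star^2\right).
$$

Substituting into (7) proves the claim. $\blacksquare$
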